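\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\RR}{\mathcal R}
\newcommand{\Sp}{\mathcal S}
\newcommand{\TT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\tN}{^{\otimes N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Orthogonal type classes for density operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We decompose the Hilbert space of $N$ $d$-level systems into polynomially
many orthogonal subspaces, labeled by density operators $\sigma$, which
serve as type classes for all states at once. The class of $\sigma$ has
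dimension $e^{NS(\sigma)+o(N)}$. For every nonsingular $\rho$, each of its
unit vectors has probability $e^{-N(S(\sigma)+I(\sigma,\rho))+o(N)}$ in the
state $\rho\tN$, where $I$ is Keyl's rate function. Measuring the class is
therefore a projection valued estimate of the full density operator, with
the error exponent of the best covariant generalized measurement. We also
show that a projection valued estimator which refines the measurement of
the Young frame, or which is permutation invariant, cannot have uniformly
exponentially small errors.
\end{abstract}

\section{Introduction}

The sequences of $N$ letters from a finite alphabet fall into polynomially
many classes according to their empirical distribution $q$. The class of
$q$ has about $e^{NS(q)}$ elements, and a source with distribution $p$
produces each of them with probability $e^{-N(S(q)+D(q\|p))}$. The
partition does not depend on $p$. Sanov's theorem and much of information
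theory follow from these facts \cite{Csiszar}. For quantum systems a
partition becomes an orthogonal decomposition of $\HH\tN$. Since the states
$\rho\tN$ do not commute, it is not clear that one decomposition can serve
them all.

Keyl and Werner \cite{KW} found the decomposition which does this for the
spectrum of $\rho$ (see also \cite{ARS}). Its summands are labeled by Young
frames, and the measured frame obeys a large deviation principle. They
required their estimator to be projection valued. They also proposed to
extend it to the full density operator by a second measurement, based on
highest weight vectors. Keyl \cite{Keyl} carried this out and computed the
rate function $I$. His conjecture that no covariant estimator does better
was proved by Grootveld, Maloney, Pollack and Wu \cite{GMPW}, and Grootveld
\cite{Grootveld} has based a method of types on a discrete version of this
measurement. But highest weight vectors belonging to different bases
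overlap. These observables are not projection valued, and there are no
classes behind their types.

The known orthogonal decompositions lack something else. Measuring
different observables on different systems gives exponentially small
errors, but the eigenvectors with estimate $\sigma$ do not have mean
one-particle state $\sigma$. One can refine Young frames by frequencies in
a fixed basis \cite{Noetzel,HayashiSanov}, but these do not determine the
state. Ogata \cite{Ogata}, answering a question of von Neumann, showed that
the means of one-particle observables are close in norm to commuting
operators, and Herrera \cite{Herrera} gave an explicit construction for
qubits. Closeness in norm, however, does not control exponentially small
probabilities.

In this paper we show that type classes exist, with exactly Keyl's rate
function. Thus the two wishes of \cite{KW}, projections and the full
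density operator, can be met together at no cost in the exponent. They
cannot be met by first measuring the Young frame. We prove that the error
probability of a projection valued estimator of that kind decays at best
like a power of $N$.

Our basic technique comes from cloning, which turns into estimation when
the number of clones is large \cite{Werner,BEM}. Cloning leads to
representations whose highest weight vectors are almost orthogonal, even on
the exponential scale, and it does so without changing the statistics of
Keyl's measurement. We complete it to a unitary operator inside $\HH\tN$.
This is done in small steps, and each unwanted branch is stopped as soon as
it appears, so that errors do not add up. The space for the completion is
taken from Young frames of slightly higher entropy. The idea of absorbing
an obstruction in subspaces of higher entropy is Ogata's \cite{Ogata}.

\section{Statement of the Result}

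Let $\HH=\mathbb C^d$, with $d\ge2$ fixed. By Schur--Weyl duality
\cite{Simon},
\begin{equation}
 \HH\tN=\bigoplus_Y\HH_Y,\qquad \HH_Y=\RR_Y\otimes\Sp_Y ,
\end{equation}
where $Y_1\ge\dots\ge Y_d\ge0$ runs over the Young frames with $N$ boxes.
The operators $A\tN$ act on the factors $\RR_Y$, and the permutations on
the factors $\Sp_Y$. We write $P_Y$ for the projection onto $\HH_Y$, $S$
for the entropy, and $X_N=N^{-1}\sum_{j}X^{(j)}$ for the mean of a
one-particle observable $X$.

A \emph{flag} $x$ is a chain of projections
$p_1(x)\le\dots\le p_d(x)=\one$ of ranks $1,\dots,d$. An orthonormal basis
is \emph{adapted} to $x$ if its first $k$ vectors span the range of
$p_k(x)$ for every $k$. The flags carry the metric
$|x-y|=\max_k\|p_k(x)-p_k(y)\|$ and an invariant probability measure $dx$.
A density operator with eigenvalues $s_1\ge\dots\ge s_d$ has the form
$\sigma(s,x)=\sum_k(s_k-s_{k+1})p_k(x)$, where $s_{d+1}=0$. For $A\ge0$ let
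$m_k(x,A)$ be the determinant of the compression of $A$ to the range of
$p_k(x)$. We put
\begin{equation}\label{beta}
 \beta(\sigma,A)=\sum_{k=1}^d(s_k-s_{k+1})\ln m_k(x,A),\qquad
 I(\sigma,\rho)=-S(\sigma)-\beta(\sigma,\rho).
\end{equation}
Terms with $s_k=s_{k+1}$ are omitted, so the choice of $x$ does not matter.
The function $\beta$ is increasing in $A$, and jointly continuous for
$A>0$. If $\sigma$ and $\rho$ commute, $I$ is their relative entropy.

Keyl's observable is
\begin{equation}
 K_Y(dx)=\dim\RR_Y\;\proj{v_Y(x)}\,dx\otimes\one_{\Sp_Y},
\end{equation}
where $v_Y(x)$ is the unit highest weight vector for a basis adapted to
$x$. The outcome $(Y,x)$ gives the estimate $\sigma(Y/N,x)$. By
\cite[Theorem 3.2]{Keyl}, for every $\rho$ the law of this estimate in the
state $\rho\tN$ obeys the large deviation principle with rate function
$I(\cdot,\rho)$, which vanishes only at $\rho$.

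To define the types, assume that $d$ divides $N$, and let
$\ell=\lceil N^{4/5}\rceil$. Call $Y$ \emph{central} if
$Y_k-Y_{k+1}\le2\ell$ for all $k<d$. Divide the flags into polynomially
many cells $F_a$ of positive measure and diameter at most $1/N$, and choose
$x_a\in F_a$. A \emph{type} $\tau$ is either a pair $(Y,a)$ with $Y$ not
central, or the symbol $0$. We set
\begin{equation}
 \sigma_{(Y,a)}=\sigma(Y/N,x_a),\quad K_{(Y,a)}=K_Y(F_a),\qquad
 \sigma_0=\one/d,\quad K_0=\sum_{Y\text{ central}}P_Y .
\end{equation}
There are polynomially many types, and the $\sigma_\tau$ become dense in
the state space. The operators $K_\tau$ describe Keyl's estimate, rounded
by an amount which goes to zero uniformly.

\begin{theorem}\label{main}
For all large $N$ divisible by $d$ there is an orthogonal decomposition
$\HH\tN=\bigoplus_\tau\TT_\tau$, with projections $\Pi_\tau$, which has the
following properties.
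\begin{enumerate}
\item[(a)] $|\ln\dim\TT_\tau-NS(\sigma_\tau)|\le CN^{4/5}\ln N$.
\item[(b)] For every $r>0$, every $A$ with $e^{-r}\le A\le e^{r}$, and every
unit vector $\psi\in\TT_\tau$,
\begin{equation}\label{weight}
 -CN^{9/10}\ln N\le\ln\langle\psi|A\tN|\psi\rangle-N\beta(\sigma_\tau,A)
 \le CN^{4/5}\ln N .
\end{equation}
\item[(c)] For every permutation invariant density operator $\omega$ on
$\HH\tN$ and every $\tau$,
\begin{equation}
 \tr(\omega\Pi_\tau)\ge(1-e^{-\sqrt N})\tr(\omega K_\tau).
\end{equation}
Hence the two distributions differ by at most $e^{-\sqrt N}$ in total
variation.
\end{enumerate}
The constant $C$ depends only on $d$ and, in (b), on $r$.
\end{theorem}

For other $N$ we ignore fewer than $d$ of the systems. This affects neither
(a) and (b) nor the following consequences.

\begin{corollary}
Let $E_N(\Delta)=\sum_{\tau:\sigma_\tau\in\Delta}\Pi_\tau$. This projection
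valued estimator has the following properties.
\begin{enumerate}
\item[(i)] For every density operator $\rho$, singular or not, and every
Borel set $\Delta$, all limit points of
$N^{-1}\ln\tr(\rho\tN E_N(\Delta))$ lie between
$-\inf_{\Delta^\circ}I(\cdot,\rho)$ and
$-\inf_{\overline\Delta}I(\cdot,\rho)$.
\item[(ii)] For each $\eta>0$ the probability of
$\|\sigma_\tau-\rho\|_1\ge\eta$ is exponentially small, uniformly in $\rho$.
\item[(iii)] $\|X_N-\sum_\tau\tr(\sigma_\tau X)\Pi_\tau\|\to0$ for every
one-particle observable $X$.
\end{enumerate}
\end{corollary}

Minimizing $I$ over the flag in (i) gives the rate function of \cite{KW},
and (iii) is Ogata's Theorem 1.1 in \cite{Ogata}. Theorem~\ref{main} obtains
both from one decomposition.

The exponent in (b) is the smallest one that does not prefer a basis. We
will see that for \emph{any} unit vector $\psi\in\HH\tN$ with mean
one-particle state $\sigma$, and any $A>0$, there is a unitary $u$
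commuting with $\sigma$ such that
\begin{equation}\label{opt}
 \langle\psi|(u^*Au)\tN|\psi\rangle\ge e^{N\beta(\sigma,A)} .
\end{equation}

Our classes contain superpositions of neighboring Young frames. This cannot
be avoided.

\begin{theorem}\label{nogo}
There are $\eta,C>0$, depending only on $d$, such that the following holds
for large $N$. Let $E$ be a projection valued measure on the state space,
acting on $\HH\tN$, which commutes with the projection onto the symmetric
subspace. Then there is a pure state $\rho$ with
\begin{equation}
 \tr\bigl(\rho\tN E\{\sigma:\|\sigma-\rho\|_1>\eta\}\bigr)\ge N^{-C}.
\end{equation}
\end{theorem}

The hypothesis holds if $E$ commutes with all $P_Y$, and also if $E$ is
permutation invariant.

\section{Proof}

Throughout, $N$ is large, $e^{-r}\le A\le e^r$, and $C$ denotes constants
depending only on $d$ and $r$. Besides $\ell$ we use the parameters
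\begin{equation}
 M=\lceil N^{5/4}\rceil,\qquad j_0=d^2\ell,\qquad
 Q=(\ell+1)^{d^3\lceil3M/\ell\rceil},\qquad \varepsilon=e^{-\sqrt N}.
\end{equation}
Note that $\ln Q\le CN^{9/20}\ln N$.

\subsection{Depth}

We label the irreducible representations $V_\lambda$ of ${\rm SU}(d)$ by
vectors $\lambda$ of $d-1$ nonnegative integers. Thus
$\RR_Y=V_{\gamma(Y)}$, where $\gamma(Y)_k=Y_k-Y_{k+1}$. We write
$|\lambda|=\max_k\lambda_k$. Inequalities and maxima of such vectors are
taken entrywise, and a number stands for a constant vector. Weyl's formula
gives $\dim V_\lambda\le(|\lambda|+1)^{d^2}$.

Let $e_1,\dots,e_d$ be adapted to $x$, and let
$H_x=\sum_k(\frac{d+1}2-k)\proj{e_k}$. This operator acts on $V_\lambda$
through the Lie algebra, with spectrum in $[-h(\lambda),h(\lambda)]$, where
$h(\lambda)=\frac12\sum_k k(d-k)\lambda_k$. The top eigenspace is spanned
by the highest weight vector $v_\lambda(x)$. Subtracting $j$ simple roots
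from the highest weight lowers the eigenvalue by $j$.

Let $\KK$ be an auxiliary Hilbert space. A vector in $V_\lambda\otimes\KK$
has \emph{depth at most $j$ at $x$} if it lies in the spectral subspace
$H_x\otimes\one\ge h(\lambda)-j$. In a direct sum of such spaces we require
this of every component. In $\HH\tN$ the auxiliary spaces are the $\Sp_Y$.
A linear map has \emph{cost at most $c$} if, for all $x$ and $j$, it takes
vectors of depth at most $j$ at $x$ to vectors of depth at most $j+c$ at
$x$. Costs add under composition, and they do not change when a map is
tensored with an operator between auxiliary spaces.

\begin{lemma}\label{depth}
If $\phi\in\HH_Y$ has depth at most $j$ at $y$, then
\[
 \langle\phi|A\tN|\phi\rangle\le
 \exp\bigl(N\beta(\sigma(Y/N,y),A)+Cj\ln N\bigr)\|\phi\|^2 .
\]
\end{lemma}

\begin{proof}
In a basis adapted to $y$ write $A=b^*b$ with $b=te^X$, where $t$ is
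positive diagonal and $X$ is strictly upper triangular. Then
$m_k(y,A)=(t_1\cdots t_k)^2$, $e^{-r}\le t^2\le e^r$ and $\|X\|\le C$.
Summation by parts gives
\begin{equation}\label{chol}
 \beta(\sigma(s,y),A)=\sum_k s_k\ln t_k^2 .
\end{equation}
The operator $\sum_iX^{(i)}$ has norm at most $CN$ and lowers the depth by
at least one. Its exponential series, applied to $\phi$, therefore stops at
order $j$. So $(e^X)\tN\phi$ has norm at most $(1+CN)^j\|\phi\|$ and depth
at most $j$. On vectors of this depth $t\tN$ has norm at most
$e^{rj}\prod_kt_k^{Y_k}$.
\end{proof}

The vector $v_\lambda(x)$ is the tensor product, over $k$, of $\lambda_k$
copies of $e_1\wedge\dots\wedge e_k$. The overlap of two such exterior
products is a product of cosines of principal angles, and the sine of the
largest angle is $\|p_k(x)-p_k(y)\|$. Hence
\begin{equation}\label{overlap}
 |\langle v_\Lambda(x)|v_\Lambda(y)\rangle|\le e^{-M|x-y|^2/2}
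 \qquad\text{if }\Lambda\ge M .
\end{equation}
Since $M\gg N$, these tails will be negligible. Our first task is to reach
such representations at a cost much smaller than $N$.

\subsection{Changing the representation}

\begin{lemma}\label{change}
Let $0\le\lambda\le\kappa\le3M$. There are unitaries of cost at most $j_0$,
\begin{align}
 U&:\ V_\kappa\oplus\bigoplus_iV_{\lambda^{(i)}}\longrightarrow
       V_\lambda\otimes\KK, \label{U}\\
 W&:\ V_\kappa\otimes\KK^*\longrightarrow
       V_\lambda\oplus\bigoplus_iV_{\kappa^{(i)}} . \label{W}
\end{align}
The dimension of $\KK$ and the total number of summands in each line are at
most $Q$. All $\lambda^{(i)}$ and $\kappa^{(i)}$ lie between $\lambda-\ell$
and $\kappa+\ell$. Moreover, $\KK$ carries a representation for which the
component $W_0:V_\kappa\otimes\KK^*\to V_\lambda$ of $W$ is an intertwiner,
and $W_0$ has cost $0$.
\end{lemma}

\begin{proof}
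Call $\mu$ a \emph{step} if it has just one nonzero entry, and this entry is
at most $\ell$. We use two standard facts \cite{Simon}. First, the highest
weights in $V_\alpha\otimes V$ have the form $\alpha+\nu$, with $\nu$ a
weight of $V$, and there are at most $\dim V$ irreducible summands. Second,
$V_{\alpha+\mu}$ occurs in $V_\alpha\otimes V_\mu$, and hence $V_\alpha$
occurs in $V_{\alpha+\mu}\otimes V_\mu^*$. For a step $\mu$, the weights
$\nu$ of $V_\mu$ and of $V_\mu^*$ satisfy $-\ell\le\nu\le\ell$ and
$|h(\nu)|\le h(\mu)\le j_0/2$.

Regard $V_\mu$ and $V_\mu^*$ as auxiliary spaces. Intertwiners preserve the
total eigenvalue of $H_x$, to which these factors contribute between
$-h(\mu)$ and $h(\mu)$. Therefore
\begin{itemize}
\item an intertwiner $V_{\alpha'}\to V_\alpha\otimes V_\mu$ has cost at most
$h(\alpha+\mu)-h(\alpha')$;
\item an intertwiner $V_{\alpha+\mu}\otimes V_\mu^*\to V_{\alpha'}$ has cost
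at most $h(\alpha')-h(\alpha)$.
\end{itemize}
For nonzero intertwiners both bounds are at most $j_0$. The first is $0$
for $\alpha'=\alpha+\mu$, and the second is $0$ for $\alpha'=\alpha$.

Write $\kappa-\lambda=\mu_1+\dots+\mu_q$ with $q\le d\lceil3M/\ell\rceil$
steps, and let $\KK=V_{\mu_1}\otimes\dots\otimes V_{\mu_q}$. To obtain $U$,
decompose $V_\lambda\otimes V_{\mu_1}$. Couple only the summand
$V_{\lambda+\mu_1}$ to $V_{\mu_2}$, decompose again, and continue in this
way up to $V_\kappa$. Any other summand $V_{\alpha'}$ is not coupled
further. An orthonormal basis of the unused factors of $\KK$ turns its
tensor product with them into a direct sum of copies of $V_{\alpha'}$. The
inclusion of each final summand into $V_\lambda\otimes\KK$ is then a
composition in which at most one map has nonzero cost. By induction on $q$
there are at most $\dim\KK\le Q$ summands.

To obtain $W$, decompose $V_\kappa\otimes V_{\mu_q}^*$, couple only the
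summand $V_{\kappa-\mu_q}$ to $V_{\mu_{q-1}}^*$, and continue down to
$V_\lambda$. Again each component of $W$ contains at most one map of
nonzero cost, and $W_0$ contains none.
\end{proof}

For symmetric powers, $W_0^*$ is a Stinespring isometry of the optimal
cloner of \cite{Werner}.

\subsection{Neighboring frames}

For a frame $Y$ which is not central, we define the frame $Y'$ by letting
$\gamma(Y')_k$ be the largest multiple of $d$ not exceeding
$\max(\gamma(Y)_k-2\ell,0)$. Its last row
$Y'_d=(N-\sum_kk\gamma(Y')_k)/d$ is an integer, and is larger than $Y_d$.
For central $Y$ we put $Y'=Y$. If $Y$ is not central, then
\begin{equation}\label{neighbor}
 |\gamma(Y')|\le|\gamma(Y)|-2\ell,\qquad 2\ell\le\|Y-Y'\|_1\le C\ell .
\end{equation}

Let $n_Y=\dim\Sp_Y$. The formula
$n_Y=N!\prod_{i<j}(Y_i-Y_j+j-i)/\prod_i(Y_i+d-i)!$ gives
\begin{equation}\label{dim}
 |\ln n_Y-NS(Y/N)|\le C\ln N .
\end{equation}
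For $p=Y/N$ and $q=Y'/N$ we have
$S(q)-S(p)=D(p\|q)+\sum_i(p_i-q_i)\ln q_i$. The last sum is nonnegative,
because $p_i-q_i$ and $\ln q_i$ are both nonincreasing in $i$, and the
first sequence has sum zero. Pinsker's inequality and (\ref{neighbor}) now
show that
\begin{equation}\label{room}
 n_Y\le N^Ce^{-2\ell^2/N}n_{Y'}\le N^Ce^{-2N^{3/5}}n_{Y'}
 \qquad(Y\text{ not central}).
\end{equation}

\subsection{Packets}

Let $M\le\Lambda\le3M$. By Carath\'eodory's theorem we can write, for each
cell,
\begin{equation}\label{cara}
 K^\Lambda_a:=\dim V_\Lambda\int_{F_a}\proj{v_\Lambda(x)}\,dx
 =\sum_{i:\,a_i=a}w_i\proj{v_\Lambda(y_i)},
\end{equation}
with $w_i>0$, with $y_i$ in the closure of $F_{a_i}$, and with at most
$(\dim V_\Lambda)^2$ terms. Fix such a choice for each $\Lambda$. Since
$\sum_aK_a^\Lambda=\one$, we have $w_i\le1$. The total number of indices
$i$ is bounded by a number $n_0$ with $2\le n_0\le N^C$.

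We call a vector \emph{localized at $(Y,x)$ with $n$ terms} if it equals
$\sum_{k=1}^nc_k\phi_k$, where each $\phi_k\in\HH_Y+\HH_{Y'}$ is a unit
vector of depth at most $2j_0$ at some flag $z_k$, and
$|c_k|\le2e^{-M|x-z_k|^2/4}$.

A \emph{packet at $Y$} is a subspace $Z$ together with at most $n_0$
vectors $f_i$, each carrying a cell $a_i$ and a flag $y_i$ in its closure,
such that
\begin{enumerate}
\item[(P1)] $\sum_i\proj{f_i}$ is the projection onto $Z$;
\item[(P2)] $|\langle f_i|f_k\rangle|\le2e^{-M|y_i-y_k|^2/4}$;
\item[(P3)] $f_i$ is localized at $(Y,y_i)$ with at most $n_0$ terms.
\end{enumerate}

\begin{lemma}\label{packet}
(i) Let $M\le\Lambda\le3M$, and let $J:V_\Lambda\to\HH_Y+\HH_{Y'}$ be an
isometry of cost at most $2j_0$. Then its range is a packet at $Y$, with
the cells and flags of (\ref{cara}). So is the orthogonal complement of
$Jv_\Lambda(z)$ in this range, for any flag $z$.

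(ii) Let $Z$ be a packet at $Y$. Let $\chi_i\in\HH_{Y'}$ be orthonormal
vectors orthogonal to $Z$, one for each $f_i$, where $\chi_i$ has depth at
most $2j_0$ at $y_i$. Then
\[
 Z\oplus\operatorname{span}\{\chi_i\}=\operatorname{span}\{\psi_i\}\oplus Z'.
\]
Here the $\psi_i$ are orthonormal, $\psi_i-f_i\in\operatorname{span}\{\chi_k\}$,
and $\psi_i$ is localized at $(Y,y_i)$ with at most $3n_0$ terms. The space
$Z'\subset\operatorname{span}\{\chi_k\}$ is a packet at $Y'$, with the same
cells and flags as $Z$.
\end{lemma}

\begin{proof}
(i) Take $f_i=\sqrt{w_i}\,Jv_\Lambda(y_i)$ in the first case, and
\[
 f_i=\sqrt{w_i}\,J\bigl(v_\Lambda(y_i)
   -\langle v_\Lambda(z)|v_\Lambda(y_i)\rangle v_\Lambda(z)\bigr)
\]
in the second. Then (P1) follows from (\ref{cara}). Properties (P2) and
(P3) follow from (\ref{overlap}) and
$|y_i-z|^2+|z-y_k|^2\ge|y_i-y_k|^2/2$.

(ii) This is Naimark's dilation. By (P1) the Gram matrix
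$G_{ki}=\langle f_k|f_i\rangle$ is a projection of rank $\dim Z$. Put
\[
 f_i'=\sum_kG_{ki}\chi_k,\qquad \psi_i=f_i+\chi_i-f_i',\qquad
 Z'=\operatorname{span}\{f_i'\}.
\]
The $f_i'$ have the Gram matrix $G^2=G$, so they satisfy (P1) and (P2).
They satisfy (P3) at $Y'$ because the $f_i$ satisfy (P2). The $\psi_i$ have
the Gram matrix $G+(\one-G)=\one$, and they are orthogonal to $Z'$. The
dimensions of the two sides agree.
\end{proof}

The Gram matrix of $Z'$ is that of $Z$. A packet can therefore be passed on
any number of times without spreading.

\subsection{The construction}

By a \emph{copy} of $V_\lambda$ in $\HH_Y$ we mean an isometry
$V_\lambda\to\HH_Y$ of cost at most $j_0$, or its range. It need not be an
intertwiner.

We treat the frames one after another, with $|\gamma(Y)|$ decreasing. A
frame $Y$ which is not central sends \emph{orders} and packets to $Y'$,
which comes later by (\ref{neighbor}). An order received by $Y$ asks either
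for a unit vector of depth at most $j_0$ at a given flag, or for a copy of
some $V_\kappa$ with
\begin{equation}\label{order}
 \gamma(Y)\le\kappa\le2M-|\gamma(Y)| .
\end{equation}
The orders which $Y$ sends depend only on highest weights and flags, so
they are known before $Y'$ is treated.

\medskip\noindent\emph{Step 1: filling the orders.}
For an order of $V_\kappa$ take (\ref{U}) with $\lambda=\gamma(Y)$, and
identify $\KK$ with a subspace of $\Sp_Y$. Different orders get orthogonal
subspaces; we check below that there is enough room. We call
$\RR_Y\otimes\KK$ a \emph{block}. It splits into a copy of $V_\kappa$, which
is delivered, and \emph{spare} copies of representations $V_\lambda$ with
\begin{equation}\label{spare}
 \gamma(Y)-\ell\le\lambda\le2M-|\gamma(Y)|+\ell .
\end{equation}
For an order of a vector at $z$ we do the same with $\kappa=(M,\dots,M)$,
which satisfies (\ref{order}) since $|\gamma(Y)|\le N\le M$. We deliver the
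image of $v_\kappa(z)$. The rest of this copy is a packet at $Y$ by
Lemma~\ref{packet}(i).

An orthonormal basis of the unused part of $\Sp_Y$ splits the remainder of
$\HH_Y$ into copies of $\RR_Y$. We call them \emph{bulk} copies, and count
each as a block. They also satisfy (\ref{spare}). If $Y$ is central, we
stop here.

\medskip\noindent\emph{Step 2: cloning.}
For each spare or bulk copy of a representation $V_\lambda$, put
$\Lambda=\max(\lambda,M)$ and take (\ref{W}) with $\kappa=\Lambda$. Order
copies of the $V_{\kappa^{(i)}}$ from $Y'$. These orders satisfy
(\ref{order}) at $Y'$, because
\[
 \gamma(Y')\le\max(\gamma(Y)-2\ell,0)\le\kappa^{(i)}
 \le2M-|\gamma(Y)|+2\ell\le2M-|\gamma(Y')| .
\]
The given copy and the delivered ones together form the range of an
isometry $V_\Lambda\otimes\KK^*\to\HH_Y+\HH_{Y'}$ of cost at most $2j_0$.
By Lemma~\ref{packet}(i), an orthonormal basis of $\KK^*$ splits this range
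into at most $Q$ packets at $Y$.

\medskip\noindent\emph{Step 3: forming basis vectors.}
Consider all packets at $Y$: those from Steps 1 and 2, and those received
from earlier frames. For each of them order vectors $\chi_i$ at its flags
$y_i$ from $Y'$, and apply Lemma~\ref{packet}(ii). Assign $\psi_i$ to the
type $(Y,a_i)$, and send $Z'$ to $Y'$.

\medskip
To see that Step 1 is possible, we show by induction that each frame $Y$
receives at most $\varepsilon n_Y/Q$ orders. Suppose this holds for $Y$.
Then Step 1 uses at most $\varepsilon n_Y$ dimensions of $\Sp_Y$, and there
are at most $2n_Y$ spare and bulk copies. Every packet received comes with
at least one order. So at most $2\varepsilon n_Y/Q\le n_Y$ packets are
received or made in Step 1. The number of orders sent by $Y$ is therefore
at most
\[
 2n_YQ+n_0(2Q+1)n_Y\le5n_0Qn_Y .
\]
There are at most $(N+1)^d$ frames. By (\ref{room}), a frame $\tilde Y$
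whose predecessors satisfy the claim receives at most
$N^CQe^{-2N^{3/5}}n_{\tilde Y}$ orders. This is less than
$\varepsilon n_{\tilde Y}/Q$ for large $N$, since
$\ln Q\le CN^{9/20}\ln N$. The induction is complete, and it also shows that
\begin{equation}\label{bulk}
 \text{each $\HH_Y$ contains at least $(1-\varepsilon)n_Y$ bulk copies.}
\end{equation}

Each operation above replaces an orthogonal sum of subspaces by another
orthogonal decomposition of the same sum. Hence all the vectors $\psi_i$
together are orthonormal. We let $\TT_{(Y,a)}$ be the span of those of type
$(Y,a)$, and $\TT_0$ the orthogonal complement of all of them. Then $\TT_0$
is the sum of the spare copies, bulk copies and packets left at central
frames. In particular,
\begin{equation}\label{support}
 \TT_{(Y,a)}\subset\HH_Y+\HH_{Y'},\qquad
 \TT_0\subset\bigoplus_{Y\text{ central}}\HH_Y .
\end{equation}

\subsection{Proof of Theorem \ref{main}}

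\emph{Dimensions.}
If $Y$ is not central, every bulk copy in $\HH_Y$ contributes at least one
vector to each $\TT_{(Y,a)}$. The space $\TT_0$ contains the bulk copies of
the frame $(N/d,\dots,N/d)$. So (\ref{bulk}) and (\ref{dim}) give the lower
bound in (a). The upper bound follows from (\ref{support}), (\ref{dim}),
$\dim\RR_Y\le N^C$ and $N|S(Y/N)-S(Y'/N)|\le C\ell\ln N$.

\medskip\noindent\emph{The upper bound in (b).}
If $Y$ is central, all entries of all weights of $\RR_Y$ are within $C\ell$
of $N/d$. So $A\tN\le e^{C\ell}(\det A)^{N/d}$ on $\TT_0$, as required.

Now let $\psi_i$ be a basis vector of type $\tau=(Y,a)$, and put
$B=(A^{1/2})\tN$. The functions $\ln m_k(x,A)$ are smooth in $x$, with
Lipschitz constant at most $C$. By (\ref{chol}), replacing $Y$ by $Y'$
changes $N\beta$ by at most $C\ell$. Apply Lemma~\ref{depth} to a term
$c\phi$ in the expansion of $\psi_i$, where $\phi$ has depth at most $2j_0$
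at $z$. With $\xi=|y_i-z|$ and $|y_i-x_a|\le1/N$ we get
\[
 \|Bc\phi\|^2\le4\exp\bigl(N\beta(\sigma_\tau,A)+C\ell\ln N
      +CN\xi-M\xi^2/2\bigr).
\]
Since $CN\xi-M\xi^2/2\le C^2N^2/(2M)$ and $N^2/M\le\ell$, summation over at
most $3n_0$ terms yields
\begin{equation}\label{single}
 \|B\psi_i\|^2\le\exp\bigl(N\beta(\sigma_\tau,A)+C\ell\ln N\bigr).
\end{equation}

To pass to superpositions, note that the blocks decompose $\HH\tN$, and
that their projections $P$ commute with $B$. A block consists of at most
$Q$ copies. A copy which is spare, bulk or delivered enters at most one
cloning, so it is orthogonal to all but $n_0Q$ of the basis vectors. A copy
used for the order of a vector is orthogonal to all but $3n_0$ of them.
These come from the packet formed by its remainder, the packet which placed
the order, and the corresponding $Z'$. Thus for each block $P\psi_i\ne0$
holds for at most $3n_0Q^2$ basis vectors. The Cauchy--Schwarz inequality
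in each block gives
\[
 \Bigl\|B\sum_i\alpha_i\psi_i\Bigr\|^2
 =\sum_P\Bigl\|\sum_i\alpha_iBP\psi_i\Bigr\|^2
 \le3n_0Q^2\sum_i|\alpha_i|^2\|B\psi_i\|^2 .
\]
As $\ln(3n_0Q^2)\le C\ell$, the upper bound in (\ref{weight}) follows from
(\ref{single}).

\medskip\noindent\emph{The lower bound in (b), and inequality (\ref{opt}).}
Let $\psi$ be any unit vector and $\sigma=\sigma(s,x)$ any density
operator. In a basis adapted to $x$ write $A=b^*b$, with $b$ upper
triangular and with positive diagonal part $t$. Let $b(w)$ have the entries
$b_{ik}w^{k-i}$. This is a polynomial in $w\in\mathbb C$, and $b(0)=t$. For
$w=e^{i\theta}$ we have $b(w)^*b(w)=A_\theta:=u_\theta^*Au_\theta$, where
$u_\theta=\operatorname{diag}(e^{ik\theta})$ commutes with $\sigma$. Since
$\ln\|b(w)\tN\psi\|^2$ is subharmonic,
\begin{equation}\label{mean}
 \frac1{2\pi}\int_0^{2\pi}\ln\langle\psi|A_\theta\tN|\psi\rangle\,d\theta
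 \ \ge\ \ln\langle\psi|(t^2)\tN|\psi\rangle .
\end{equation}
If $\sigma$ is the mean one-particle state of $\psi$, then by Jensen's
inequality and (\ref{chol}) the right side is at least
$N\tr(\sigma\ln t^2)=N\beta(\sigma,A)$. This proves (\ref{opt}).

Now let $\psi\in\TT_\tau$ and $\sigma=\sigma_\tau$, and let
$N\delta=CN^{4/5}\ln N$ be the error in the upper bound. We have
$\langle\psi|(t^2)\tN|\psi\rangle\langle\psi|(t^{-2})\tN|\psi\rangle\ge1$
and $\beta(\sigma,t^{-2})=-\beta(\sigma,A)$. The upper bound for $t^{-2}$
thus shows that the right side of (\ref{mean}) is at least
$N(\beta(\sigma,A)-\delta)$. Consider
\[
 g(\theta)=\beta(\sigma,A)+\delta
   -N^{-1}\ln\langle\psi|A_\theta\tN|\psi\rangle .
\]
This function is nonnegative, because
$\beta(\sigma,A_\theta)=\beta(\sigma,A)$, and its mean is at most $2\delta$.
Its Lipschitz constant is at most $C$, because
$A_\theta\le e^{C|\theta-\theta'|}A_{\theta'}$ and tensor powers preserve
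the order of positive operators. Hence $g(0)\le C\sqrt\delta$, which gives
the lower bound in (\ref{weight}).

\medskip\noindent\emph{Comparison with Keyl's observable.}
Let $L$ be the projection onto the sum of all bulk copies. We claim that
\begin{equation}\label{compress}
 L\Pi_\tau L=LK_\tau L .
\end{equation}
The bulk copies of central frames lie in $\TT_0$, and all others are
orthogonal to $\TT_0$. It remains to consider one bulk copy of $\RR_Y$,
with $Y$ not central. The only basis vectors not orthogonal to it come from
the packets made from it in Step 2, and these vectors are orthogonal to all
other bulk copies. On our copy, $\psi_i$ and $f_i$ have the same component.
By (\ref{cara}), the compression of $\Pi_{(Y,a)}$ to the copy is therefore
$W_0(K_a^\Lambda\otimes\one)W_0^*$. Since $W_0$ is an intertwiner of cost
$0$,
\[
 W_0\bigl(\proj{v_\Lambda(x)}\otimes\one\bigr)W_0^*=c\,\proj{v_Y(x)},
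\]
with $c$ independent of $x$. Integration over all flags and
$W_0W_0^*=\one$ give $c\dim V_\Lambda=\dim\RR_Y$. This proves
(\ref{compress}).

A permutation invariant state has the form
$\omega=\bigoplus_Y\omega_Y\otimes\one_{\Sp_Y}$, so it commutes with $L$. By
(\ref{compress}) and (\ref{bulk}),
\[
 \tr(\omega\Pi_\tau)\ge\tr(\omega L\Pi_\tau L)=\tr(\omega LK_\tau L)
 \ge(1-\varepsilon)\tr(\omega K_\tau).
\]
This is (c), and Theorem~\ref{main} is proved. \qed

\subsection{Proof of the Corollary}

The lower bound in (i) follows from (c) and Keyl's large deviation
principle, since the rounding error goes to zero uniformly. For the upper
bound let $\delta>0$. From $\rho\le\rho+\delta\one$, (a) and (b) we get
\[
 \tr(\rho\tN\Pi_\tau)\le
 \exp\bigl(NS(\sigma_\tau)+N\beta(\sigma_\tau,\rho+\delta\one)+o(N)\bigr),
\]
uniformly in $\tau$ and $\rho$. The functions
$S(\sigma)+\beta(\sigma,\rho+\delta\one)$ are continuous in $(\sigma,\rho)$
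and decrease to $-I(\sigma,\rho)$ as $\delta\downarrow0$. So their maxima
over a compact set of pairs decrease to the maximum of $-I$, which is
attained. As there are polynomially many types, this proves the upper bound
in (i), and also (ii).

For (iii) we use the pinching inequality $B\le n\sum_i\Pi_iB\Pi_i$, valid
for $B\ge0$ and $n$ projections with sum $\one$ \cite{HayashiPinch}.
Together with (b) it gives
\begin{equation}\label{pinch}
 A\tN\le\sum_\tau e^{N\beta(\sigma_\tau,A)+o(N)}\,\Pi_\tau .
\end{equation}
Take $A=e^{\pm\theta X}$ with $\|X\|\le1$ and $0<\theta\le1$. By
(\ref{beta}), $\beta(\sigma,A)=\pm\theta\tr(\sigma X)+O(\theta^2)$. The
logarithm is operator monotone, so
\[
 \pm\Bigl(X_N-\sum_\tau\tr(\sigma_\tau X)\Pi_\tau\Bigr)
 \le C\theta+o(1)/\theta .
\]
Now let $N\to\infty$ and then $\theta\to0$. \qed

\subsection{Proof of Theorem \ref{nogo}}

Let $\eta=1/(7d^2)$. Divide the state space into $n$ sets of trace norm
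diameter at most $\eta$, where $n$ depends only on $d$. Choose a point
$\sigma_i$ in each set. Let $\Pi_i$ be the corresponding projections of $E$,
restricted to the symmetric subspace $\mathrm{Sym}^N$, and let
$D=\dim\mathrm{Sym}^N$. Let $p$ be the error probability in the theorem,
averaged over pure states. Put $\theta=\eta^{-1}\ln(4nD)$, which is
$O(\ln N)$. It suffices to derive a contradiction from $p\le e^{-2\theta}$.

Let $X$ be Hermitian with $\|X\|\le1$, and let $b=e^{\theta X/2N}$. On
$\mathrm{Sym}^N$ we have $\one=D\int\proj{\phi}\tN d\phi$. Multiply on both
sides by $b\tN$ and substitute $\psi=b\phi/\|b\phi\|$. For large $N$ the
image of $d\phi$ has density at most $2$, since $b\to\one$. Moreover,
$\|b\phi\|^{2N}=\langle\psi|b^{-2}|\psi\rangle^{-N}\le
e^{\theta\langle\psi|X|\psi\rangle}$. Hence
\[
 e^{\theta X_N}\le2D\int e^{\theta\langle\psi|X|\psi\rangle}
 \proj{\psi}\tN d\psi .
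\]
Separating the $\psi$ within distance $2\eta$ of $\sigma_i$ from the others
gives
\[
 \tr(\Pi_ie^{\theta X_N})\le2D\bigl(e^{\theta(\tr(\sigma_iX)+2\eta)}
 +e^\theta p\bigr)\le4De^{\theta(\tr(\sigma_iX)+2\eta)} .
\]
We apply the pinching inequality and take logarithms, for $X$ and for $-X$.
The result is $\|X_N-\sum_i\tr(\sigma_iX)\Pi_i\|\le3\eta$ on
$\mathrm{Sym}^N$.

Let $X^\alpha$ be a Hermitian orthonormal basis of the $d\times d$
matrices. The operator $F=\sum_\alpha X^\alpha_N\otimes X^\alpha$ on
$\mathrm{Sym}^N\otimes\HH$ is the average of the transpositions of the last
system with each of the others. It equals $\one$ on $\mathrm{Sym}^{N+1}$.
We have just shown that
\[
 \Bigl\|F-\sum_i\Pi_i\otimes\sigma_i\Bigr\|\le3\eta d^2<\tfrac12 .
\]
So $\sum_i\Pi_i\otimes\sigma_i$ has at least $\dim\mathrm{Sym}^{N+1}>D$
eigenvalues above $\frac12$. But each $\sigma_i$ has at most one such
eigenvalue, so there are at most $D$. \qed

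\medskip
This count of eigenvalues is the index obstruction familiar from almost
commuting spin matrices \cite{Choi,HL}.

\section{Discussion}

Theorem~\ref{main} turns the empirical density operator into an observable
in von Neumann's sense. Its measurement can be repeated with the same
result. By (iii), the state left after the outcome $\tau$ has mean
one-particle state close to $\sigma_\tau$, whatever the input was. By (c),
the results on the rounded Keyl estimate which are stable under small
changes in total variation carry over. The classes also apply to correlated
inputs. Since $\Pi\le\|\Pi B^{-1}\Pi\|\,B$ for a projection $\Pi$ and $B>0$,
part (b) gives the Chernoff bound
\[
 \tr(\omega\Pi_\tau)\le e^{N\beta(\sigma_\tau,A^{-1})+o(N)}\tr(\omega A\tN)
\]
for every state $\omega$ on $\HH\tN$ and every $A>0$.

We have kept $d$ fixed, and the error terms in (a) and (b) are certainly
not the best possible. We do not know whether they can be made logarithmic,
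as they are classically, or whether the classes can be measured by small
circuits.

The construction uses a special property of Keyl's measurement, namely that
cloning leaves it unchanged. It remains open whether every rate function of
a generalized measurement is also attained by projections. It would also be
natural to replace $\HH$ by an arbitrary representation of a compact Lie
group, for which the unsharp theory is known \cite{BCV,FW}. The main thing
needed there is a substitute for the growth estimate (\ref{room}).

\end{document}
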